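# Worst-Case Regret of Stochastic Learning Rates in the Adaptive and Oblivious Online Learning Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case expected regret of projected online gradient descent, for Lipschitz convex losses on a bounded domain, is determined up to absolute constants for every nonnegative random learning rate that is generated without reference to the losses. The adversary sees the past learning rates and may hold any further information. No independence, monotonicity or boundedness of the learning rate is assumed.

Sharp results against loss sequences fixed in advance are then given for learning rates built from products of independent mean-one factors. If the factors lie in $[1/2,3/2]$ and the product is never reset, regret $O(\sqrt T)$ is attainable exactly when their variances are summable. If the product stays in $[1/2,3/2]$ and restarts every $\beta$ rounds, $2\le\beta\le T/2$, from a factor with variance bounded below, the best constant step size has regret $\Theta(\min\{\sqrt{\beta T},T/\sqrt\beta\})$. This reaches $T^{3/4}$. Two $O(\sqrt T)$ guarantees stated by Mamalis, Stipanović and Voulgaris are shown to fail.

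## 1 Introduction

In online learning, a parameter $\theta_t$ is chosen from a convex set $X$ before the convex loss $f_t$ is revealed. Performance is measured by the regret

$$R_T=\sum_{t=1}^T f_t(\theta_t)-\min_{\theta\in X}\sum_{t=1}^T f_t(\theta).$$

The basic algorithm for this problem is projected online gradient descent [13]:

$$\theta_{t+1}=\Pi_X(\theta_t-a_tg_t),\qquad g_t=\nabla f_t(\theta_t).$$

If $X$ has diameter $D$, the gradients have norm at most $G$, and $a_t>0$, the usual telescoping argument gives

$$R_T\le \frac{D^2}{2a_1}+\frac{D^2}{2}\sum_{t=2}^T\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)_++\frac{G^2}{2}\sum_{t=1}^Ta_t.\tag{1}$$

Mamalis, Stipanović and Voulgaris [8] proposed the learning rate $a_t=\eta_tu_t$. Here $\eta_t$ is a deterministic step size, and $u_t$ is built from random variables $v_i$ called stochastic factors (SFs). They consider memoryless schemes, schemes with memory such as $u_t=v_1\cdots v_t$, and resetting schemes, and they state $O(\sqrt T)$ regret bounds. No algorithm can improve the order $\sqrt T$ [1]. What remains is to find which stochastic learning rates attain it, and how much the others lose. Inequality (1) cannot decide this, because it charges for every fluctuation of $a_t$.

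The closest earlier results concern constant steps. Streeter and McMahan [12] gave examples matching both terms of (1) in that case. Meunier and Hendrickx [10] recently found the exact worst-case regret of every constant step, and identified the unique minimax schedule. Reddi, Kale and Kumar [11] showed that the non-monotone, gradient-dependent steps of Adam can cause linear regret. For arbitrary steps, the variation of $1/a_t$ gives sufficient conditions, as in (1) and in [3]. Random steps are also known to accelerate offline separable problems [2]. I know of no earlier two-sided regret bound for arbitrary schedules, even deterministic ones.

This work provides such a bound for every random learning rate that does not react to the losses. Section 2 proves it against adversaries that observe the learning rate. Section 3 treats products of SFs against fixed loss sequences. Section 4 returns to the schemes of [8], Section 5 collects the resulting rates, and Section 6 lists open questions. The Appendix works out a scheme for which (1) is polynomially loose.

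## 2 Adaptive Online Learning Setting

The set $X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Each loss is convex and comes with a subgradient selection $\nabla f_t$ of Euclidean norm at most $G$ on $X$. Replacing $a_t$ by $Ga_t/D$ and $R_T$ by $R_T/(DG)$ reduces the problem to $D=G=1$, which is assumed from now on. In particular, $R_T\le T$.

The learning rate is a given process $a_t\in[0,\infty)$, adapted to a filtration $(\mathcal F_t)_{t=0}^T$. The filtration describes the adversary's knowledge: $f_t$ and $\nabla f_t$ must be $\mathcal F_{t-1}$-measurable, or *predictable*. Let $\mathcal R_T$ be the supremum of $\mathbb E R_T$ over such losses and over deterministic $d$, $X$ and $\theta_1$. Two filtrations are given names.

- The *adaptive* adversary has $\mathcal F_t$ generated by $a_1,\dots,a_t$. Its value is $\mathcal R_T^{\rm ad}$.
- The *clairvoyant* adversary has every $\mathcal F_t$ generated by $a_1,\dots,a_T$. Its value is $\mathcal R_T^{\rm cl}$.

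Restricting the supremum to deterministic losses gives the *oblivious* value $\mathcal R_T^{\rm ob}$. Thus $\mathcal R_T^{\rm ob}\le\mathcal R_T^{\rm ad}\le\mathcal R_T^{\rm cl}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Unless otherwise stated, sums run over $1\le t\le T$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Define

$$b_t=\min\{a_t,1\},\qquad H_{T+1}=0,\qquad H_t=1+(1-b_t)H_{t+1},$$

$$\Delta_t=H_t-H_{t+1}=1-b_tH_{t+1}.\tag{2}$$

With $P_{t,k}=\prod_{j=t}^{k-1}(1-b_j)$, the recursion gives $H_t=\sum_{k=t}^TP_{t,k}$. Thus $H_t$ counts the remaining rounds, discounted by the distance the algorithm can travel before reaching them.

**Theorem 1.** *For every $T\ge1$, every filtration and every nonnegative adapted learning rate,*

$$\mathcal R_T\asymp A+V+Q,$$

*where*

$$A=\mathbb E\max_tH_t,\qquad V=\mathbb E\sum_t\big|\mathbb E_{t-1}\Delta_t\big|,\qquad Q=\mathbb E\sum_tb_t^2H_{t+1}.$$

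*The lower bound holds already for $X=[-1/2,1/2]$ and $\theta_1=0$. Moreover,*

$$\mathcal R_T^{\rm ob}\ge\max\Big\{\frac Q{64},\ \max_t\frac{\mathbb EH_t}{16}\Big\}.\tag{3}$$

The term $A$ is the cost of the slowest stretch, and $Q$ is the cost of overreacting to single gradients. The term $V$ charges for the changes of speed that the adversary can foresee. For a deterministic schedule, $A\le V$ and $|Q-\sum_t b_t|\le V$ by (2), so the theorem becomes

$$\mathcal R_T\asymp\sum_t\min\{a_t,1\}+\sum_t|H_t-H_{t+1}|.\tag{4}$$

Hence the variation of $H_t$ is the correct replacement for the variation of $1/a_t$ in (1).

The tools behind the proof are classical. Exponential smoothing as a near-optimal regularization comes from semigroup approximation [4]. The quantity $V$, and the quantity $W$ used below, are modeled on the mean variation and the integrator norm of semimartingale theory [6]. Davis's inequality [5] is used in its Hilbert-space form [9]: for martingale differences $\zeta_t\in\mathbb R^d$,

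$$\mathbb E\max_t\Big\|\sum_{s\le t}\zeta_s\Big\|\asymp\mathbb E\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2},\tag{5}$$

with constants independent of $d$.

The upper bound begins with a weighted version of (1).

**Lemma 1.** *Let $(\alpha_t)$ be either $(b_t)$ or, if it is bounded, $(a_t)$. Let $w_1,\dots,w_{T+1}$ be bounded, nonnegative and predictable. Put*

$$p_t=\mathbb E_{t-1}[w_{t+1}-w_t],\qquad q_t=1-\mathbb E_{t-1}[\alpha_tw_{t+1}].$$

*Then*

$$\mathcal R_T\lesssim\mathbb E\Big[\max_{t\le T+1}w_t+\sum_t|p_t|+\sum_t|q_t|+\sum_t\alpha_t^2w_{t+1}\Big].$$

*Proof.* Translate so that $0\in X$. For $\theta\in X$, let $z_t=\frac12\|\theta_t-\theta\|^2$ and $r_t=\langle g_t,\theta_t-\theta\rangle$. Convexity gives $R_T\le\sup_\theta\sum_tr_t$. Also,

$$\alpha_tr_t\le z_t-z_{t+1}+\alpha_t^2.\tag{6}$$

For $\alpha_t=a_t$, this follows from nonexpansiveness of the projection. For $\alpha_t=1$, it follows from $r_t-z_t\le1/2$ and $z_{t+1}\le1/2$.

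Multiplying (6) by $w_{t+1}$ and summing by parts,

$$\sum_tr_t\le w_1z_1+\sum_t(w_{t+1}-w_t)z_t+\sum_t(1-\alpha_tw_{t+1})r_t+\sum_t\alpha_t^2w_{t+1}.$$

Write $w_{t+1}-w_t=p_t+M_t$ and $1-\alpha_tw_{t+1}=q_t+N_t$, where $M_t,N_t$ are martingale differences. Since $z_t,|r_t|\le1$, only $\sup_\theta\sum_t(M_tz_t+N_tr_t)$ remains to be bounded. Expanding in $\theta$ shows that it is at most

$$\Big|\sum M_t\|\theta_t\|^2\Big|+\Big\|\sum M_t\theta_t\Big\|+\Big|\sum M_t\Big|+\Big|\sum N_t\langle g_t,\theta_t\rangle\Big|+\Big\|\sum N_tg_t\Big\|.$$

The vectors $\theta_t,g_t$ are predictable and have norm at most one. By (5), the expectation is $\lesssim\mathbb E(\sum M_t^2)^{1/2}+\mathbb E(\sum N_t^2)^{1/2}$.

For the first term, use (5) again, together with $|\sum_{s\le t}M_s|\le\max_sw_s+\sum_s|p_s|$. For the second, let $Z=(\sum\alpha_t^2w_{t+1}^2)^{1/2}$. Then

$$\Big(\sum N_t^2\Big)^{1/2}\le\sqrt T+\sum|q_t|+Z,\qquad 2Z\le\max_tw_t+\sum\alpha_t^2w_{t+1}.$$

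Finally, $T=\mathbb E\sum(q_t+\alpha_tw_{t+1})\le\mathbb E\sum|q_t|+\sqrt T\,\mathbb EZ$. Hence $\sqrt T\le\mathbb E\sum|q_t|+\mathbb EZ$. ∎

*Proof of the upper bound in Theorem 1.* The natural weight is $h_t=\mathbb E_{t-1}H_t$. Conditioning can inflate the expected maximum, so this weight will be capped.

**Construction of the cap.** Let $K_k=\sum_{t=1}^kP_{t,k}$ for $k\le T$. This process is predictable and at least one, and for $k\ge2$,

$$1=K_k-K_{k-1}+b_{k-1}K_{k-1}.$$

Fix $t\le T$. Put $\pi_k=P_{t,k}b_k$ for $t\le k<T$, and $\pi_T=P_{t,T}$. Since $\sum_{j\ge k}\pi_j=P_{t,k}$, these weights sum to one, and every sequence $Y$ satisfies

$$\sum_{k=t}^T\pi_kY_k=Y_t+\sum_{k=t+1}^TP_{t,k}(Y_k-Y_{k-1}).\tag{7}$$

Using (7), $K_t\ge1$ and $P_{t,k}b_{k-1}\le\pi_{k-1}$,

$$H_t=1+\sum_{k=t+1}^TP_{t,k}\big(K_k-K_{k-1}+b_{k-1}K_{k-1}\big)\le2\sum_{k=t}^T\pi_kK_k.\tag{8}$$

Thus $\max H_t\le2\max K_t$. Reversing the order of $b_1,\dots,b_{T-1}$ exchanges the two sequences, so $\max K_t\le2\max H_t$ as well.

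Set $U_t=2\max_{k\le t}K_k$ and $U_{T+1}=U_T$. This process is predictable and nondecreasing, and $\mathbb EU_T\le4A$. By (7) and (8),

$$(H_t-U_t)_+\le\sum_{k=t+1}^TP_{t,k}(U_k-U_{k-1}).$$

The terms $b_tP_{t+1,k}=P_{t+1,k}-P_{t,k}$ sum over $t<k$ to at most one. Therefore

$$\sum_tb_t(H_{t+1}-U_{t+1})_+\le U_T.\tag{9}$$

**Application of Lemma 1.** Take $\alpha_t=b_t$ and $w_t=\min\{h_t,U_t\}$, and let $\delta_t=\mathbb E_{t-1}\Delta_t$. Then $\mathbb E\max w_t\le4A$ and $\mathbb E\sum b_t^2w_{t+1}\le Q$. Next,

$$\mathbb E_{t-1}w_{t+1}\le\min\{h_t-\delta_t,\ \mathbb E_{t-1}U_{t+1}\}\le w_t+|\delta_t|+\mathbb E_{t-1}[U_{t+1}-U_t].$$

Hence $\mathbb E\sum(p_t)_+\le V+4A$. Since $\mathbb E\sum p_t=-\mathbb Ew_1\ge-4A$, it follows that $\mathbb E\sum|p_t|\le2V+12A$. Lastly,

$$q_t=\delta_t+\mathbb E_{t-1}\big[b_t(h_{t+1}-U_{t+1})_+\big].$$

Both $b_t$ and $U_{t+1}$ are $\mathcal F_t$-measurable. Jensen's inequality and (9) therefore give $\mathbb E\sum|q_t|\le V+4A$. ∎

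*Proof of the lower bounds in Theorem 1.* Let $X=[-1/2,1/2]$ and $\theta_1=0$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, independent of $\mathcal F_T$.

**Step 1: oblivious losses.** Take $f_t(\theta)=\frac14(\theta-\xi_t/2)^2$. If $a_t\le1$, then $\theta_{t+1}=(1-a_t/2)\theta_t+a_t\xi_t/4$. If $a_t>1$, the two possible values of $\theta_{t+1}$ are at least as far apart as for $a_t=1$, where their distance is $1/2$. In both cases,

$$\mathbb E_\xi\theta_{t+1}^2\ge(1-b_t)\,\mathbb E_\xi\theta_t^2+b_t^2/16.$$

Unrolling gives $\sum\mathbb E_\xi\theta_t^2\ge\frac1{16}\sum b_t^2H_{t+1}$. Since $\mathbb E_\xi[f_t(\theta_t)-f_t(0)]=\frac14\mathbb E_\xi\theta_t^2$, some fixed choice of signs has expected regret at least $Q/64$.

Alternatively, use zero losses before round $t$, and $f(\theta)=\frac14(\theta-1/2)^2$ from round $t$ on. Then $f(\theta_t)=1/16$ and $f(\theta_{k+1})\ge(1-b_k)f(\theta_k)$, so $R_T\ge H_t/16$. This proves (3).

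**Step 2: steering the iterate.** Let

$$W=\sup_y\mathbb E\Big|\sum_ty_t\Delta_t\Big|,$$

where $y$ ranges over predictable sequences in $[-1,1]$. For such a sequence, define

$$x_1=0,\qquad\gamma_t=x_t-y_t/6,\qquad x_{t+1}=x_t-b_t\gamma_t.$$

Then $x_t$ is predictable and $|x_t|\le1/6$. Any sequence with $\phi_1=0$ satisfies

$$\sum H_{t+1}(\phi_t-\phi_{t+1})=-\sum\Delta_t\phi_t.$$

Apply this to $\phi_t=x_t$ and to $\phi_t=x_t^2/2$. Using $1=\Delta_t+b_tH_{t+1}$ and $b_t\gamma_tx_t\ge(x_t^2-x_{t+1}^2)/2$ gives

$$\sum\gamma_t=-\frac16\sum y_t\Delta_t,\qquad\sum\gamma_tx_t\ge\sum\Delta_t\Big(\frac{x_t^2}2-\frac{x_ty_t}6\Big).$$

The last bracket is predictable and has absolute value at most $1/24$. Consequently,

$$\mathbb E\max_{\theta\in X}\sum\gamma_t(x_t-\theta)\ge\frac1{12}\mathbb E\Big|\sum y_t\Delta_t\Big|-\frac W{24}.\tag{10}$$

Now run the algorithm on the predictable linear losses $f_t(\theta)=(\theta_t-y_t/6)\theta$, and put $e_t=|\theta_t-x_t|$. If $a_t\le1$, then $e_{t+1}=(1-b_t)e_t$. Otherwise $e_{t+1}\le1=b_t^2$. Unrolling gives $\mathbb E\sum e_t\le Q$.

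For $\theta\in X$, the map $s\mapsto(s-y_t/6)(s-\theta)$ is $2$-Lipschitz on $X$. The expected regret is therefore within $2Q$ of the left side of (10). Taking the supremum over $y$,

$$\mathcal R_T\ge W/24-2Q.\tag{11}$$

**Step 3: comparison of $V$ and $A$ with $W$.** The choice $y_t=\operatorname{sign}\mathbb E_{t-1}\Delta_t$ gives $V\le W$.

Let $S=\{s_1<\dots<s_m\}\subseteq\{1,\dots,T\}$ be a random set with predictable indicator, and put $s_{m+1}=T+1$. For fixed signs, the sequence equal to $\xi_j$ on $[s_j,s_{j+1})$ and to zero before $s_1$ is predictable. Averaging over the signs and using $\mathbb E_\xi|\sum\xi_jc_j|\ge\max|c_j|$ yields

$$\mathbb E\max_j|H_{s_j}-H_{s_{j+1}}|\le W,\tag{12}$$

where an empty maximum is zero.

Let $\tau_1=1$. While $\tau_j\le T$, let $\tau_{j+1}$ be the first $k\in(\tau_j,T]$ with $P_{\tau_j,k}\le1/2$, or $T+1$ if there is none. Put $\ell_j=\tau_{j+1}-\tau_j$. Then

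$$\ell_j/2\le H_{\tau_j}\le\ell_j+H_{\tau_{j+1}}/2.$$

Let $J$ be the first index maximizing $\ell_j$. The inequalities above give $H_{\tau_j}\le2\ell_J$ for all $j$, and hence

$$\max_tH_t\le3\ell_J\le6H_{\tau_J}.$$

Applying (12) to the set of all $\tau_j\le T$ gives $\mathbb E|H_{\tau_J}-H_{\tau_{J+1}}|\le W$. Apply it also to the predictable set

$$S=\{\tau_{j+1}\le T:\ \ell_j>\ell_i\text{ for all }i<j\}.$$

Either $\tau_{J+1}=T+1$, or $\tau_{J+1}$ is the last element of this set. Since $H_{T+1}=0$, (12) gives $\mathbb EH_{\tau_{J+1}}\le W$. Thus $A\le12W$.

By (3) and (11), $A+V+Q\le13W+Q\lesssim\mathcal R_T$. ∎

The adaptive problem is thereby reduced to evaluating the recursion (2). In particular, the regret is $o(T)$ if and only if $A$, $V$ and $Q$ all are.

## 3 Oblivious Online Learning Setting

In this section the SFs $v_i$ are independent and have mean one, and $a_t=\eta_tu_t$ with deterministic $\eta_t>0$. Adaptive bounds are stated alongside the oblivious ones for comparison. The first result concerns memory of all past SFs.

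**Theorem 2.** *Let $v_i\in[1/2,3/2]$, $u_t=\prod_{i\le t}v_i$ and $\Sigma_T=\sum_{i\le T}\operatorname{Var}v_i$.*

*(i) If $\eta_t$ is nonincreasing, then $\mathcal R_T^{\rm ad}\lesssim e^{24\Sigma_T}/\eta_T+\sum_t\eta_t$. In particular, if $\Sigma_\infty<\infty$, then $\eta_t=1/\sqrt t$ gives regret $O(\sqrt T)$.*

*(ii) If $\Sigma_\infty=\infty$, then $\inf_{\eta_1,\dots,\eta_T}\mathcal R_T^{\rm ob}/\sqrt T\to\infty$.*

So non-degenerate i.i.d. SFs of this kind lose the optimal rate, even when the step sizes are tuned to the horizon and compensate for the drift of the product.

*Proof.* (i) In Lemma 1, take $\alpha_t=a_t$, $w_1=0$ and $w_{t+1}=1/a_t$. Then $q_t=0$ and $\mathbb E\sum a_t^2w_{t+1}=\sum\eta_t$. Since $\mathbb E[1/v_t]\ge1$, the weights form a submartingale. Thus $\mathbb E\sum|p_t|=\mathbb Ew_{T+1}$, and Doob's inequality gives $\mathbb E\max w_t\le2\|w_{T+1}\|_{L^2}$. Taylor's theorem on $[1/2,3/2]$ gives $\mathbb Ev_i^{-2}\le1+48\operatorname{Var}v_i$. Therefore

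$$\|1/u_t\|_{L^2}\le e^{24\Sigma_t},\tag{13}$$

which proves the bound.

(ii) Suppose the claim fails. By (3), there are a constant $L\ge1$ and infinitely many $T$ for which some step sizes satisfy $Q\le L\sqrt T$ and $\max_t\mathbb EH_t\le L\sqrt T$. By (2),

$$\mathbb E\sum b_tH_{t+1}=T-\mathbb EH_1\ge T-L\sqrt T.$$

Rounds with $b_t\le1/(4L\sqrt T)$ contribute at most $T/4$ to the left side. Rounds with $b_t\ge4L/\sqrt T$ contribute at most $Q\sqrt T/(4L)\le T/4$. Call the remaining rounds moderate.

Expand $b_tH_{t+1}=\sum_{k>t}b_tP_{t+1,k}$, and let $m=\lfloor8L\sqrt T\rfloor$. The terms with $k-t\le m$ contribute at most $32L^2$ per moderate round. For fixed $k$, the terms with $k-t>m$ telescope to at most $P_{k-m,k}\le H_{k-m}/(m+1)$. Their total expectation is therefore at most $T/8$. It follows that

$$32L^2\sum_t\mathbb P(t\text{ is moderate})\ge3T/8-L\sqrt T.\tag{14}$$

For $T>16L^2$, a moderate round requires $\log u_t$ to lie in a deterministic interval of length $2\log(4L)$. The variables $\log v_i$ are independent and uniformly bounded, and $\operatorname{Var}\log v_i\ge\frac49\operatorname{Var}v_i$. By the Lindeberg central limit theorem, the probability of such an interval tends to zero as $t\to\infty$, uniformly in its position. The left side of (14) is then $o(T)$, a contradiction. ∎

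A natural remedy is to reset the product. Split time into consecutive blocks of $\beta$ rounds, and let $u_t$ be the product of the SFs from the start of the current block through round $t$. Call this a *$\beta$-resetting scheme* if $u_t\in[1/2,3/2]$ for all $t$ and the first SF of each block has variance at least $\sigma^2>0$. The simplest example draws one SF and holds it for the whole block.

**Theorem 3.** *Consider a $\beta$-resetting scheme with $2\le\beta\le T/2$ and constant step size $\eta\in[1/T,1/2]$. With constants depending only on $\sigma$,*

$$\mathcal R_T^{\rm ob}\asymp\frac1\eta+\eta T+T\min\Big\{\eta\beta,\frac1{\eta\beta}\Big\},\tag{15}$$

$$\mathcal R_T^{\rm ad}\asymp\frac1\eta+\eta T+T\min\Big\{1,\frac1{\eta\beta}\Big\}.\tag{16}$$

*For every other constant $\eta>0$, both values are of order $T$.*

The oblivious bound exhibits a resonance. When the block length matches the time $1/\eta$ needed to cross $X$, a fixed loss sequence forces linear regret, although the multiplier is bounded and unbiased.

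The adaptive lower bound uses the following estimate.

**Lemma 2.** *Consider a $\beta$-resetting scheme with $\beta\ge1$ and nonincreasing step sizes. Fix $t$ with $\eta_t\le1/2$. Suppose $\mathcal F_{t-1}$ and $u_t$ are jointly independent of the later blocks, and put $\bar u=\mathbb E_{t-1}u_t$. Then*

$$\mathbb E|\mathbb E_{t-1}\Delta_t|\ge\tfrac13\operatorname{Var}\bar u-3\beta\eta_t.$$

*Proof.* Let $s$ be the first round of the next block, or $T+1$ if that comes earlier. Put $m=\eta_t\mathbb EH_s$. Independence gives $\mathbb E_{t-1}[b_tH_s]=m\bar u$. Also $|H_{t+1}-H_s|\le\beta+\frac32\beta\eta_tH_s$. Hence

$$\mathbb E|\mathbb E_{t-1}\Delta_t|\ge\mathbb E|1-m\bar u|-3\beta\eta_t(1+m).$$

The variable $\psi=\mathbb E\bar u^2-\bar u$ satisfies $|\psi|\le1$ and $\mathbb E[(1-m\bar u)\psi]=\operatorname{Var}\bar u$. Together with Jensen's inequality, this gives

$$\mathbb E|1-m\bar u|\ge\max\{\operatorname{Var}\bar u,\ |1-m|\}\ge\tfrac13(1+m)\operatorname{Var}\bar u.$$

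The claim follows, being trivial when its right side is negative. ∎

*Proof of Theorem 3.* **Upper bounds.** In Lemma 1, take $\alpha_t=a_t$, $w_1=0$ and $w_{t+1}=1/a_t\le2/\eta$. Then $q_t=0$. Moreover $p_t\ge0$, except at the start of a block, where $p_t\ge-2/\eta$. Since $\mathbb E\sum p_t\le2/\eta$,

$$\mathcal R_T^{\rm ad}\lesssim\eta T+T/(\eta\beta).$$

With $R_T\le T$, this proves the upper bound in (16), and that in (15) when $\eta\beta\ge1$.

For the remaining case, the iterate is compared with a delayed one, as is done for dependent data in [7]. Deterministic losses have a deterministic best comparator $\theta^*$. Put $\rho_t=f_t-f_t(\theta^*)$. Summing (6),

$$\sum u_t\rho_t(\theta_t)\le\frac1{2\eta}+\frac94\eta T.$$

Let $s$ be the first round of the block containing $t$. Then $\theta_s$ is independent of $u_t$, and $\|\theta_t-\theta_s\|\le\frac32\eta\beta$. Therefore

$$\mathbb E[(1-u_t)\rho_t(\theta_t)]=\mathbb E\big[(1-u_t)(\rho_t(\theta_t)-\rho_t(\theta_s))\big]\le\tfrac34\eta\beta.$$

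Adding these inequalities gives $\mathcal R_T^{\rm ob}\lesssim1/\eta+\eta\beta T$.

**Oblivious lower bound.** Whenever all $u_t$ lie in $[1/2,3/2]$ and $\eta\in[1/T,1/2]$, geometric sums and (2) give

$$\frac1{2\eta}\le H_1\le\frac2\eta,\qquad\sum b_t^2H_{t+1}\ge\frac\eta2(T-H_1)\ge\frac{\eta T}2-1.\tag{17}$$

By (3), this accounts for the first two terms of (15). The third equals $\eta\mu^2T/\beta$, where $\mu=\min\{\beta,1/\eta\}$. If $\mu<4$, it is at most $4\eta T$ and is already covered.

Otherwise let $n=\lfloor\mu/4\rfloor\ge\mu/8$, $X=[0,1]$ and $\theta_1=0$. At each boundary between two complete blocks, use $f_t(\theta)=-\theta$ in the $n$ rounds before the boundary and $f_t(\theta)=\theta$ in the $3n$ rounds after it. All other losses are zero. These episodes are disjoint because $4n\le\beta$, and there are $\lfloor T/\beta\rfloor-1\ge T/(3\beta)$ of them.

In an episode, the iterate climbs from zero to a height $x\le\frac32\eta n<1$. It then returns to zero, because every step is at least $\eta/2$. The expected loss during the climb is $-\eta n(n-1)/2\ge-\eta n^2/2$.

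The descent uses learning rates that are independent of $x$ and have mean $\eta$. By Jensen's inequality, its expected loss given $x$ is at least

$$\sum_{i=0}^{3n-1}(x-i\eta)_+\ge\frac{x^2}{2\eta}.$$

Let $v$ be the first SF of the block containing the climb. Then $\mathbb E[x\mid v]=\eta nv$, so $\mathbb Ex^2\ge\eta^2n^2(1+\sigma^2)$. Each episode thus has expected loss at least $\sigma^2\eta n^2/2$, while the comparator zero has no loss. Summing over the episodes proves (15).

**Adaptive lower bound.** If $\eta\beta\ge\sigma^2/18$, the lower bound in (16) follows from (15). Otherwise, consider the rounds that do not start a block, of which there are at least $T/4$. In such a round, $\mathbb E_{t-1}u_t=u_{t-1}$ has variance at least $\sigma^2$. Lemma 2 gives $V\ge\sigma^2T/24$, and Theorem 1 applies.

**Other step sizes.** If $\eta<1/T$, then $H_1\gtrsim T$. If $\eta>1/2$, then $b_t\ge1/4$ and $Q\ge(T-1)/16$. In both cases (3) gives linear regret. ∎

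Resetting therefore keeps the multiplier bounded, but each reset creates a change of speed that even a fixed loss sequence can exploit.

## 4 Discussion on the Stochasticity Factor

**Memoryless SFs.** Take a resetting scheme with $\beta=1$ and $\eta_t=a/\sqrt t$, for fixed $a>0$. Lemma 1 with $\alpha_t=a_t$, $w_1=0$ and $w_{t+1}=1/\eta_t$ gives $\mathcal R_T^{\rm ad}=O(\sqrt T)$.

Now let the adversary see $u_t$ before choosing $f_t$. Lemma 2 applies with $\bar u=u_t$ and gives $V\ge\sigma^2T/3-O(\sqrt T)$. By Theorem 1, there are realizations of the SFs and one-dimensional losses with linear regret. Hence the pathwise bound $R_T\le3\sqrt{c_2/c_1}\,DG\sqrt T$, stated in [8, Theorem 5] for $c_1\le u_t\le c_2$, is false. Its proof replaces squared distances by $D^2$ in a sum whose coefficients $1/a_t-1/a_{t-1}$ can be negative.

**One round of memory.** Keep these step sizes and take any fixed $\beta\ge2$. Applying Lemma 2 to the rounds that do not start a block gives $\mathcal R_T^{\rm ad}=\Theta(T)$. Remembering a single past SF already turns the optimal adaptive regret into linear regret.

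**The experimental scheme of [8].** There, $u_t=\prod_{i\le t}v_i$, and $v_t$ is uniform on $[c_1^{1/\varepsilon_t},c_2^{1/\varepsilon_t}]$, where $\varepsilon_t=(t\bmod\beta)+1$. The reported constants satisfy $0<c_1<c_2$ and $c_1+c_2=2$. The distribution of the SFs is reset, but their product is not.

Concavity gives $\mathbb Ev_t\le1$, so $\mathbb E\log v_t<0$. By periodicity and the strong law of large numbers, $u_t$ decays exponentially almost surely. For any bounded step-size sequence it follows that $\sum_{t=1}^\infty a_t<\infty$. Since

$$H_{\lceil T/2\rceil}\ge\frac T2\Big(1-\sum_{t\ge T/2}a_t\Big),$$

Fatou's lemma and (3) give $\liminf\mathcal R_T^{\rm ob}/T\ge1/32$. The expected-regret bound $2DG\sqrt T$ of [8, Theorem 2] therefore fails for this scheme. This worst-case statement does not dispute the finite training runs reported there.

## 5 Results

The table lists the orders of regret given by Theorem 3, for fixed $\sigma$ and $2\le\beta\le T/2$.

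| Step size | Oblivious adversary | Adaptive adversary |
|---|---|---|
| $\eta=T^{-1/2}$ | $\min\{\beta\sqrt T,\ T^{3/2}/\beta\}$ | $\min\{T,\ T^{3/2}/\beta\}$ |
| Best constant $\eta$ | $\min\{\sqrt{\beta T},\ T/\sqrt\beta\}$ | $T/\sqrt\beta$ |

Two tunings compete in the oblivious case. The choice $\eta=(\beta T)^{-1/2}$ moves slowly enough to average over many blocks. The choice $\eta=\frac12\beta^{-1/2}$ moves fast enough to recover within one block. They have the same order of regret at $\beta\asymp\sqrt T$, where no constant step size does better than order $T^{3/4}$.

The Appendix adds an example without resetting. For $v_t=1\pm1/(10\sqrt T)$ and $\eta=T^{-1/2}$, the adaptive regret is $\Theta(\sqrt T)$ and the clairvoyant regret is $\Theta(T^{3/4})$. The expectation of the right side of (1) is $\Omega(T)$, so the classical bound detects neither rate.

## 6 Conclusion and Future Work

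For learning rates that do not react to the losses, one recursion determines the worst-case regret of projected online gradient descent up to absolute constants, against any adversary that sees at least the past learning rates. For the bounded mean-one products of Section 3, the cost of memory and of resetting was also determined against fixed losses.

The constants were not optimized. A formula for the oblivious value of an arbitrary stochastic learning rate remains open, and Theorem 3 shows that it must differ from the adaptive one. Strongly convex losses and gradient-dependent learning rates are further directions.

## Appendix: Clairvoyant Online Learning Setting for Learning Rates with Memory

The SFs below are small enough that their product stays close to one with high probability. The regret is then governed by the roughness of the product.

**Theorem 4.** *Let $v_i=1+\sigma\xi_i$, with independent uniform signs $\xi_i$ and $0\le\sigma\le1/(10\sqrt T)$. Let $u_t=\prod_{i\le t}v_i$ and $a_t=\eta u_t$, where $6/T\le\eta\le1/2$. Then*

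$$\mathcal R_T^{\rm ad}\asymp\frac1\eta+\eta T,\qquad\mathcal R_T^{\rm cl}\asymp\frac1\eta+\eta T+\frac{\sigma T}{\sqrt\eta}.$$

For comparison, each term $(1/a_t-1/a_{t-1})_+$ in (1) has expectation at least $\sigma/(2\eta)$.

*Proof.* Let $B$ be the event that $u_t\in[1/2,3/2]$ for all $t\le T$. The maximal inequality for square-integrable martingales gives

$$\mathbb P(B^c)\le4\big((1+\sigma^2)^T-1\big)<1/16.$$

On $B$, (17) holds, so (3) gives the lower bound $1/\eta+\eta T$ for both adversaries. Theorem 2(i) completes the adaptive case.

For the clairvoyant case, set $n=\lceil2/\eta\rceil$. Then $n\le3/\eta\le T/2$.

**Upper bound.** Put $u_0=1$, and let $s(t)$ be the largest multiple of $n$ not exceeding $t$. In Lemma 1, take $\alpha_t=a_t$ and $w_{t+1}=1/(\eta u_{s(t)})$ for $0\le t\le T$. Whenever $0\le t-s\le n$,

$$\|u_t/u_s-1\|_{L^2}\le\big((1+\sigma^2)^n-1\big)^{1/2}\le2\sigma\sqrt n.$$

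By (13), $\|1/u_t\|_{L^2}\le2$. The Cauchy–Schwarz inequality then gives $\mathbb E|1/u_t-1/u_s|\le4\sigma\sqrt n$. Hence

$$\mathbb E\sum|p_t|\le\frac{4\sigma T}{\eta\sqrt n},\qquad\mathbb E\sum|q_t|\le2\sigma T\sqrt n,\qquad\mathbb E\sum a_t^2w_{t+1}\le2\eta T.$$

In this filtration $p_t=w_{t+1}-w_t$, so $\max w_t\le1/\eta+\sum|p_t|$. The upper bound follows.

**Lower bound.** On $B$, one has $b_t=a_t$ and $1/a_t\le n$, and (2) reads $1/a_t=H_{t+1}+\Delta_t/a_t$. Therefore

$$\Big|\frac1{a_{t+n}}-\frac1{a_t}\Big|\le n|\Delta_t|+n|\Delta_{t+n}|+\sum_{k=t+1}^{t+n}|\Delta_k|.$$

Summing over $t$ gives, on $B$,

$$\sum_{t=1}^{T-n}\Big|\frac1{a_{t+n}}-\frac1{a_t}\Big|\le3n\sum_t|\Delta_t|.\tag{18}$$

By the Paley–Zygmund inequality and symmetry, $\xi_{t+1}+\dots+\xi_{t+n}\le-\sqrt n/2$ with probability at least $3/32$. This event and $B$ occur together with probability at least $1/32$. When they do, $u_t/u_{t+n}\ge e^{\sigma\sqrt n/2}$, so the corresponding term on the left of (18) is at least $\sigma\sqrt n/(3\eta)$.

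Taking expectations in (18) yields

$$V=\mathbb E\sum|\Delta_t|\gtrsim\frac{\sigma T}{\eta\sqrt n}\gtrsim\frac{\sigma T}{\sqrt\eta},$$

and Theorem 1 finishes the proof. ∎
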